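# A Sharp Reinfection Threshold for Convergence of Coupled Behavioral and Disease Dynamics under Waning Immunity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the susceptible-infected-recovered-infected (SIRI) epidemic in which susceptible and recovered individuals learn whether to adopt protection through replicator dynamics, and we allow the effect of past infection to wane. The infection, reinfection, recovery and waning rates are $\beta,\hat\beta,\gamma,\omega$, with $\beta>\gamma\ge\omega>0$ and $0<\hat\beta\ne\beta$. We determine exactly when all interior trajectories converge for every cost of protection, every efficacy and every speed of learning. The condition is $\hat\beta\le\gamma+\omega$ if $\hat\beta<\beta$, and $\hat\beta\le(1+\omega/\gamma)\beta$ if $\hat\beta>\beta$.

When $\gamma+\omega<\hat\beta<\beta$, we give an explicit open set of protection parameters for which, at every speed of learning, all sufficiently small outbreaks produce waves of geometrically growing length. The time-averaged prevalence then has no limit, and we compute its upper and lower limits. Under slow learning, almost every trajectory behaves in this way. For the same parameters, the reduced model given by timescale separation converges globally to a unique endemic Nash equilibrium.

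## 1 Introduction

Many infections leave behind an immunity that is both partial and temporary (Gomes et al., 2004). A recently recovered person and a fully susceptible person then face different risks, and find a mask or social distancing worthwhile at different levels of prevalence. Game-theoretic models usually predict the long-run outcome by an endemic Nash equilibrium. This prediction is justified if a population that learns from experience reaches the equilibrium, at least on average.

Satapathi et al. (2022) coupled the SIS epidemic, and the SIRI epidemic of Pagliara et al. (2018), to replicator dynamics for protection. For the SIRI model they analyzed a reduced system, in which learning is replaced by an instantaneous best response, and showed that it converges globally when infection strengthens immunity. Satapathi and Hota (2024) use the same reduction on networks. In that SIRI model the susceptible compartment is never replenished, so it is empty at every endemic equilibrium. Waning keeps both groups of decision-makers present.

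Sustained oscillations are known to arise from social influence (Frieswijk et al., 2022; Liu et al., 2026), delayed responses (Wagner et al., 2023), and pairwise games with environment-dependent payoffs (Weitz et al., 2016; Maitra et al., 2026). Schecter (2021) and Della Marca et al. (2023) showed that fast imitation switches behavior with a delay, described by an entry-exit function. Martins et al. (2023) obtain global convergence in an SIRS model through designed incentives. Without behavior, Safan et al. (2006) found a backward bifurcation in a reinfection model with demographic turnover, when infection raises susceptibility sufficiently. We know of no exact criterion for global convergence of a reinfection epidemic coupled with learning.

In this paper we add waning to the SIRI game of Satapathi et al. (2022) and obtain such a criterion, under the assumptions in (3) below. The contributions are as follows.

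First, in Section 3, we identify the exact reinfection rate up to which all interior trajectories converge for all protection and learning parameters. No timescale separation is used. Under strengthened immunity this rate is $\gamma+\omega$, which tends to the reinfection threshold of Gomes et al. (2004) as waning becomes slow.

Second, in Section 4, we show that above this rate, under strengthened immunity, cheap protection of suitable efficacy can leave the epidemic with no long-run average prevalence. Divergent averages are a classical feature of attracting heteroclinic cycles (May and Leonard, 1975; Gaunersdorfer, 1992; Takens, 1994). Here they are produced by the different protection thresholds of the two groups.

Finally, we prove that the reduced model converges globally for these same parameters. Timescale separation can therefore predict the wrong long-run behavior however fast learning is.

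## 2 Coupled SIRI Epidemic and Evolutionary Behavioral Model with Waning

### 2.1 Population Game Model of Protection Adoption

Let $s,y,r$ be the susceptible, infected and recovered proportions, with $s+y+r=1$. Protection costs $c_P>0$ and multiplies the risk of infection by $\alpha\in(0,1)$. Infection causes a loss $L>0$. As in the equilibrium analysis of Satapathi et al. (2022), infected individuals use their dominant action, which is to protect. Our $\beta,\hat\beta$ are thus their $\beta_P,\hat\beta_P$.

Let $z_S,z_R\in[0,1]$ be the unprotected fractions of the susceptible and recovered populations. The effective infection and reinfection rates are
$$a=\beta(\alpha+(1-\alpha)z_S),\qquad b=\hat\beta(\alpha+(1-\alpha)z_R).$$
Recovered individuals become susceptible at rate $\omega$. The coupled dynamics are
$$\dot s=\omega r-asy,\qquad \dot y=(as+br-\gamma)y,\qquad \dot r=(\gamma-br)y-\omega r,\tag{1}$$
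$$\begin{aligned}\epsilon_S\dot z_S&=z_S(1-z_S)\big[c_P-L(1-\alpha)\beta y\big],\\ \epsilon_R\dot z_R&=z_R(1-z_R)\big[c_P-L(1-\alpha)\hat\beta y\big],\end{aligned}\tag{2}$$
where $\epsilon_S,\epsilon_R>0$ are the learning timescales. Throughout, we assume
$$\beta>\gamma\ge\omega>0,\qquad 0<\hat\beta\ne\beta.\tag{3}$$
Thus the disease can invade, and the effect of an infection lasts on average at least as long as the infection itself. Immunity is *strengthened* if $\hat\beta<\beta$ and *compromised* if $\hat\beta>\beta$.

The state space is compact and forward invariant. A trajectory is *interior* if $y(0)>0$ and $z_S(0),z_R(0)\in(0,1)$. The two groups are indifferent between their actions at the prevalences
$$\theta_S=\frac{c_P}{L(1-\alpha)\beta},\qquad \theta_R=\frac{c_P}{L(1-\alpha)\hat\beta}.$$
We call $z_i$ a *best response* to $y$ if $z_i=1$ when $y<\theta_i$ and $z_i=0$ when $y>\theta_i$. An *endemic Nash equilibrium* is a rest point with $y>0$ at which both $z_i$ are best responses.

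Put $\kappa_i=c_P/(\epsilon_i\theta_i)$. On an interior trajectory, (2) is equivalent to
$$v_i:=\frac1{\kappa_i}\log\frac{z_i}{1-z_i},\qquad \dot v_i=\theta_i-y,\qquad i\in\{S,R\}.\tag{4}$$
The rates $a=a(v_S)$ and $b=b(v_R)$ are increasing functions that approach their extreme values exponentially fast as $v_i\to\pm\infty$.

### 2.2 Equilibria and Stability under Fixed Behavior

We call (1) with constant $a,b>0$ the *frozen system* $(a,b)$. Define
$$P(y;a,b)=\omega\Big(1-\frac\gamma a\Big)+(b-\gamma-\omega)y-by^2,\qquad s_a(y)=\frac{\omega(1-y)}{\omega+ay}.$$
The concave quadratic $P$ is negative for $y\ge1$. For $0<y<1$ it is strictly increasing in $a$ and in $b$.

**Lemma 1 (Frozen dynamics).**

1. The endemic equilibria are given by the positive roots $y$ of $P$, with $s=s_a(y)$. Such an equilibrium is asymptotically stable if $P_y<0$, and is a hyperbolic saddle if $P_y>0$.
2. If a compact subset of $\{y>0\}$ contains at most one equilibrium, then every solution that stays in it for all $t\in\mathbb R$ is constant.
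3. Suppose $a\le b$, and order states componentwise by $(y,N)$, where $N=1-s$. Every frozen solution converges. A solution of (1) with time-varying rates at most $(a,b)$ stays below any frozen solution that starts above it. The same holds with the inequalities reversed.

*Proof.* On the nullcline $s=s_a(y)$, the growth rate $\dot y/y$ equals
$$G(y;a,b):=(a-b)s_a(y)+b(1-y)-\gamma=\frac{aP(y;a,b)}{\omega+ay}.\tag{5}$$
At an endemic equilibrium the Jacobian has trace $-\omega-(a+b)y$ and determinant $-ayP_y$. This proves 1.

In the coordinates $(y,r)$, the vector field divided by $y$ has divergence $-a-b-\omega/y<0$. Hence $\{y>0\}$ contains no periodic orbit or homoclinic loop. By the Poincaré–Bendixson theorem, both limit sets of the solution in 2 equal the one equilibrium. The solution is not homoclinic, so it is constant.

In the coordinates $(y,N)$,
$$\dot y=y\big[a(1-N)+b(N-y)-\gamma\big],\qquad \dot N=a(1-N)y-\omega(N-y).$$
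On the triangle $0\le y\le N\le1$ this field is nondecreasing in $a,b$, and it is cooperative when $a\le b$. Statement 3 follows from Kamke's comparison theorem and the convergence of bounded solutions of planar cooperative systems (Smith, 1995, Chapter 3). ∎

## 3 Global Convergence and the Reinfection Threshold

**Theorem 1 (Sharp threshold).** Fix $\beta,\hat\beta,\gamma,\omega$ satisfying (3). The following are equivalent.

1. For all $\alpha,c_P,L,\epsilon_S,\epsilon_R$, every interior trajectory of (1)–(2) converges.
2. Either $\hat\beta<\beta$ and $\hat\beta\le\gamma+\omega$, or $\beta<\hat\beta\le(1+\omega/\gamma)\beta$.

If they hold, the limit is the unique endemic Nash equilibrium. If they fail, there are $\alpha,c_P,L$ for which the endemic Nash equilibrium is still unique but, for all sufficiently large $\epsilon_S$, Lebesgue-almost every trajectory fails to converge.

Sufficiency follows from a stronger statement that takes the efficacy of protection into account. Let $(A,B)$ be the rates under best responses to a prevalence strictly between the two thresholds:
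$$(A,B)=(\alpha\beta,\hat\beta)\ \text{ if }\hat\beta<\beta,\qquad (A,B)=(\beta,\alpha\hat\beta)\ \text{ if }\hat\beta>\beta.$$

**Theorem 2 (Convergence at every timescale).** Assume (3) and
$$\hat\beta\le(1+\omega/\gamma)\max\{\gamma,A\}.\tag{6}$$
Then there is exactly one endemic Nash equilibrium, and every interior trajectory converges to it for all $\epsilon_S,\epsilon_R>0$.

The proofs are in Appendix A.

**Remark 1.** Under strengthened immunity, (6) holds whenever $\alpha\beta\ge\hat\beta$. Sustained waves therefore require protection that reduces risk more than a past infection does.

**Remark 2.** The proof of Theorem 2 shows that one group eventually settles on a pure action, and then builds a Lyapunov function for the epidemic together with the other group. It follows the passivity approach to population games (Fox and Shamma, 2013), and uses the standard relative-entropy storage function of the replicator dynamics (Hofbauer and Sigmund, 1998). The new ingredients are the functions $\Phi$ and $W$ in Appendix A.2. Constructing $W$ along characteristics is similar to the treatment of hysteresis operators by Jayawardhana et al. (2012).

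## 4 Epidemic Waves under Strengthened Immunity

### 4.1 Waves of Geometrically Growing Length

In this section we assume (3) and
$$\hat\beta<\beta,\qquad P(\cdot\,;\alpha\beta,\hat\beta)\text{ has roots }0<y_-<y_+,\qquad \theta_R<y_-.\tag{7}$$
These conditions are open, and they imply $\alpha\beta<\gamma$ and $\hat\beta>\gamma+\omega$. Conversely, they can be met for every disease with $\gamma+\omega<\hat\beta<\beta$: take $\alpha\beta$ slightly below $\gamma$, and then take $c_P/L$ small.

Let $y_U>y_+$ be the positive root of $P(\cdot\,;\beta,\hat\beta)$, and set
$$\rho=\frac{y_+-\theta_S}{y_+-\theta_R},\qquad \chi=1+\Big(\frac\beta{\hat\beta}-1\Big)\frac{(1-\alpha)\beta}{\beta-\gamma},\qquad \Lambda=\rho\,\frac{\chi y_U-\theta_R}{y_U-\theta_S}.$$
Since $\chi>\beta/\hat\beta=\theta_R/\theta_S$, we have $1<\rho<\chi\rho<\Lambda$.

Write $\bar y(t)=t^{-1}\int_0^ty$. We call an interior trajectory *cycling* if there are times $T_k\to\infty$ with $T_{k+1}/T_k\to\Lambda$ such that
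$$\lim_{k\to\infty}y(\tau T_k)=\begin{cases}y_+,&1<\tau<\rho,\\0,&\rho<\tau<\chi\rho,\\y_U,&\chi\rho<\tau<\Lambda,\end{cases}\tag{8}$$
and
$$\liminf_{t\to\infty}\bar y(t)=\frac{\theta_R}\chi<\theta_S<\theta_R=\limsup_{t\to\infty}\bar y(t).\tag{9}$$

**Theorem 3 (Absence of a long-run prevalence).** Assume (3) and (7). There is exactly one endemic Nash equilibrium, its prevalence is $\theta_S$, and the following hold.

1. For all $\epsilon_S,\epsilon_R$, each interior trajectory either is cycling or has $z_S$ bounded away from $0$ and $1$. In the latter case $\bar y(t)\to\theta_S$. The initial conditions of cycling trajectories form an open set.
2. Given $\bar\epsilon>0$ and $\zeta\in(0,1/2)$, there is $y_0>0$ such that a trajectory is cycling whenever $\epsilon_S,\epsilon_R\le\bar\epsilon$, $z_S(0),z_R(0)\in[\zeta,1-\zeta]$ and $0<y(0)<y_0$.
3. If $\epsilon_S$ is sufficiently large, then Lebesgue-almost every trajectory is cycling, for every $\epsilon_R$.

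The proof is in Appendix B.1.

**Remark 3.** The mechanism is as follows. By (4), each group effectively compares its threshold with the average prevalence since time zero. Susceptible individuals protect first. This leaves the recovered as the more exposed group, and reinfection sustains the disease at level $y_+$. When the average reaches $\theta_R$, the recovered begin to protect and the epidemic collapses. Protection is then abandoned and the disease returns. Each reversal must offset the whole accumulated history, so it takes a time proportional to the time already elapsed.

**Remark 4.** The upper limit in (9) is $\beta/\hat\beta$ times the Nash prevalence. This factor is unbounded under (7), since one may increase $\beta$ while keeping $\alpha\beta$, $\hat\beta$ and $\theta_R$ fixed.

### 4.2 Comparison with the Dynamics under Timescale Separation

A solution of the *reduced model* is an absolutely continuous solution of (1) in which $z_S(t),z_R(t)$ are measurable best responses to $y(t)$. This is the differential inclusion of Satapathi et al. (2022) with waning added.

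**Proposition 1.** Under (3) and (7), for every solution of the reduced model with $y(0)>0$, the state $(s,y,r)$ converges to its value at the endemic Nash equilibrium.

The proof is in Appendix B.2. The constant $y_0$ in Theorem 3 is uniform as $\epsilon_S,\epsilon_R\to0$. Thus one fixed initial condition converges in the reduced model, but has no long-run average in the coupled model for any $\epsilon_S,\epsilon_R\in(0,\bar\epsilon]$.

## 5 Numerical Example

Measure time in days and take $\gamma=0.2$, $\omega=0.005$ and $\beta=0.6$. If $\hat\beta\le0.205$, Theorem 1 gives convergence for all protection and learning parameters.

Now take $\hat\beta=0.3$, $\alpha=0.3$ and $c_P/L=0.001$. Evaluating the formulas above gives the following values, so (7) holds.

| $\theta_S$ | $\theta_R$ | $y_-$ | $y_+$ | $y_U$ | $\chi$ | $\Lambda$ |
|---|---|---|---|---|---|---|
| 0.00238 | 0.00476 | 0.00596 | 0.311 | 0.349 | 2.05 | 2.07 |

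The Nash prevalence is about $0.24\%$. A cycling trajectory instead returns infinitely often to a prevalence of about $35\%$. Each late cycle lasts about twice as long as the previous one, and the running average oscillates between about $0.23\%$ and $0.48\%$.

## 6 Conclusion

Under assumptions (3), we found the exact reinfection threshold up to which the coupled dynamics converge for all protection and learning parameters. Above it, under strengthened immunity and condition (7), the unique Nash equilibrium can fail to describe even the average prevalence, although the reduced model converges to it.

The cases $\omega>\gamma$ and $\hat\beta=\beta$ are not covered. Above the threshold for compromised immunity, we prove non-convergence under slow learning but do not describe the attractor. The non-cycling trajectories in Theorem 3 are classified only for slow learning. Finally, the troughs of a cycling trajectory become exponentially deep, so extinction and imported infections would eventually matter in a finite population.

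## Appendix A: Proofs Omitted from Section 3

The letters $C,c,\lambda$ denote positive constants that may change from line to line.

### A.1 Two estimates for time-varying rates

Both lemmas concern solutions of (1) with $y>0$ and measurable rates.

**Lemma 2.** Let $a_0>\gamma$. For all small $\delta>0$ there are $c,\lambda>0$ such that, if $a\ge a_0$ on $[t_0,t]$, then $y(t)\ge c\min\{y(t_0),\delta\}$. If also $y\le\delta$ on $[t_0,t]$, then $y(t)\ge c\,y(t_0)e^{\lambda(t-t_0)}$.

*Proof.* From $\dot y/y\ge a_0(1-y-r)-\gamma$ and $\dot r\le\gamma y-\omega r$ we get
$$\frac d{dt}\Big(\log y-\frac{a_0r}\omega\Big)\ge a_0-\gamma-a_0\Big(1+\frac\gamma\omega\Big)y.$$
This gives the second claim. For the first, apply the second from the last time in $[t_0,t]$ at which $y\ge\delta$, or from $t_0$ if there is none. ∎

We record two consequences. By Lemmas 1 and 2, a frozen system with $a>\gamma$ has one endemic equilibrium, which is asymptotically stable and attracts $\{y>0\}$. Also, *the limit of a convergent interior trajectory is an endemic Nash equilibrium*. Indeed, the limits of the $z_i$ are best responses by (4), and $y\to0$ would give $a\to\beta$, contradicting Lemma 2.

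**Lemma 3.** Let $\theta\in(0,1)$, and suppose $a\le a_1$ on $[t_0,t]$. Then
$$\int_{t_0}^ts\ \ge\ s_{a_1}(\theta)(t-t_0)+s_{a_1}'(\theta)\int_{t_0}^t(y-\theta)-C.\tag{10}$$
If also $b\le b_1$, where $b_1\ge a_1$, then with $G=G(\cdot\,;a_1,b_1)$,
$$\log\frac{y(t)}{y(t_0)}\le C+G(\theta)(t-t_0)+G'(\theta)\int_{t_0}^t(y-\theta).\tag{11}$$
The constants do not depend on the solution or the interval.

*Proof.* The bounded quantity $\psi=a_1^{-1}\log(a_1s+\omega)$ satisfies $\dot\psi\ge s_{a_1}(s)-y$. The map $s_{a_1}$ is a convex decreasing involution of $[0,1]$, so
$$s=s_{a_1}(s_{a_1}(s))\ge s_{a_1}(\theta)+s_{a_1}'(\theta)(\dot\psi+y-\theta).$$
Integration gives (10). Integrating $\dot y/y\le(a_1-b_1)s+b_1(1-y)-\gamma$ and using (10) gives (11). ∎

By (5), $P(\theta)<0<P_y(\theta)$ implies $G(\theta)<0<G'(\theta)$.

### A.2 Proof of Theorem 2

The rates at any Nash equilibrium lie in
$$\Gamma=\big([\alpha\beta,\beta]\times\{B\}\big)\cup\big(\{A\}\times[\alpha\hat\beta,\hat\beta]\big).$$
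Under either kind of immunity, (6) implies that $\alpha\beta>\gamma$ or $B\le\gamma+\omega$. It follows that every $(a,b)\in\Gamma$ has $a>\gamma$ or $b\le\gamma+\omega$. Hence
$$\text{for }(a,b)\in\Gamma,\ P\text{ has one positive root if }a>\gamma\text{, and none otherwise.}\tag{12}$$

Suppose two endemic Nash equilibria have prevalences $y_1<y_2$. Their rates satisfy $(a_1,b_1)\ge(a_2,b_2)$, so $0=P(y_1;a_1,b_1)\ge P(y_1;a_2,b_2)>0$, a contradiction. At a given prevalence at most one $z_i$ is free, and $P=0$ determines it. This proves uniqueness. It remains to show that an arbitrary interior trajectory converges.

**Step 1: Persistence.** We claim that $\inf y>0$. If $\alpha\beta>\gamma$, this is Lemma 2.

Otherwise $B\le\gamma+\omega$. Choose $\eta>0$ so small that the positive root of $P(\cdot\,;\gamma+\eta,\gamma+\omega+\eta)$ is below $\theta_S$. For large $M$, the inequality $v_S\le-M$ implies $a\le\gamma+\eta$ and $b\le\gamma+\omega+\eta$. Under compromised immunity this uses $v_R\le v_S+C$. Compare with the frozen solution starting at $(y,N)=(1,1)$. After a bounded time in $\{v_S\le-M\}$, we have $y<\theta_S$ for the rest of the visit. Hence $v_S$ is bounded below.

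Now consider a maximal interval on which $y<\theta_S/2$. There $\dot v_S>\theta_S/2$, so $a\ge(\beta+\gamma)/2$ after a uniformly bounded time. Until then $\dot y\ge-\gamma y$, and afterwards Lemma 2 applies. This proves the claim.

Since $\dot r\ge\gamma y-(\hat\beta+\omega)r$ and $\dot s\ge\omega r-\beta s$, all of $s,y,r$ are eventually bounded away from zero. Lemma 1(2), (12) and the Arzelà–Ascoli theorem now give the following fact.

> **(F)** If $t_k\to\infty$ and $(a,b)(t_k+\cdot)$ tends locally uniformly to a constant pair in $\Gamma$, then that frozen system has an endemic equilibrium and $(s,y,r)(t_k)$ tends to it.

**Step 2: One group settles.** Choose $\theta$ strictly between $\theta_S$ and $\theta_R$ with $P(\theta;A,B)\ne0$. Put $w(t)=\int_0^t(\theta-y)$, so that
$$v_i(t)=v_i(0)+w(t)+(\theta_i-\theta)t.$$
Along any sequence of zeros $t_k\to\infty$ of $w$, (F) applies with the pair $(A,B)$. Hence $\dot w$ is nonzero and has the same sign at all late zeros. This is impossible for two consecutive zeros, so $w$ eventually has constant sign.

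If the sign is positive, the $v_i$ with the larger threshold tends to $+\infty$ at least linearly. If it is negative, the other $v_i$ tends to $-\infty$ at least linearly. Therefore
$$b=B+O(e^{-\lambda t})\qquad\text{or}\qquad a=A+O(e^{-\lambda t}).$$
If $A\le\gamma$, then immunity is strengthened and $v_S$ is bounded below by Step 1, so the first alternative holds. The following two cases are thus exhaustive.

**Case 1: $b=B+O(e^{-\lambda t})$.** Choose $y^\circ>0$ and $a^\circ\in[\alpha\beta,\beta]$ such that
$$P(y^\circ;a^\circ,B)=0,\qquad(\theta_S-y^\circ)(a-a^\circ)\le0\quad\text{for all }a\in[\alpha\beta,\beta].\tag{13}$$
If $P(\theta_S;\beta,B)\le0$, take $a^\circ=\beta$. If $P(\theta_S;\alpha\beta,B)\ge0$, take $a^\circ=\alpha\beta$. In both situations $y^\circ$ is the largest root. Otherwise take $y^\circ=\theta_S$ and use the intermediate value theorem. By (12), $a^\circ>\gamma$.

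Write $g=\gamma-Br$ and $n=1-r$. Let $r_M$ be the unique zero of the decreasing function $ng-\omega r$ on $(0,\min\{1,\gamma/B\})$. The quantity
$$gy-\omega r=(ng-\omega r)-gs$$
is negative when $r\ge r_M$ and $s>0$: use the right side if $g>0$, and the left side otherwise. By compactness and Step 1, eventually $r\le r_M-\eta$ for some $\eta>0$.

For $0<r<r_M$, put $Y=\omega r/g$ and $\sigma=n-Y>0$. Up to errors $O(e^{-\lambda t})$,
$$\dot y=y(as-g),\qquad \dot r=g(y-Y),\qquad s=n-y.$$
The frozen equilibrium in (13) has $r<r_M$, and $Y$ is increasing. Hence $y^\circ<Y(r_M)=1-r_M<n$.

Define $f(y,r)=(y-y^\circ)(g/s-a^\circ)$. On $\{0<r<r_M,\ 0<y<n\}$, choose a smooth function $\Phi(y,r)$ with
$$\Phi_y=\frac{y-y^\circ}{ys},\qquad \Phi_r(Y,r)=\frac{f_y(Y,r)}g.$$
The first condition determines $\Phi$ up to a function of $r$, which we choose to satisfy the second. Since $\Phi_{ry}=(1-y^\circ/y)/s^2$,
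$$\begin{aligned}\dot\Phi={}&(y-y^\circ)(a-a^\circ)-\big[f(y,r)-f_y(Y,r)(y-Y)\big]\\&+g(y-Y)\int_Y^y\frac{1-y^\circ/u}{(n-u)^2}\,du+O(e^{-\lambda t}).\end{aligned}$$
As a function of $y$, $f$ is $g(n-y^\circ)/s$ plus an affine function. The bracket therefore equals
$$f(Y,r)+\frac{g(n-y^\circ)(y-Y)^2}{s\sigma^2}.$$
Since $1-y^\circ/u\le(n-y^\circ)/n$, the integral term is at most $g(n-y^\circ)(y-Y)^2/(ns\sigma)$. Consequently,
$$\dot\Phi\le(y-y^\circ)(a-a^\circ)-f(Y,r)-\frac{g(n-y^\circ)Y}{ns\sigma^2}(y-Y)^2+O(e^{-\lambda t}).\tag{14}$$

The point $(Y,r)$ is an equilibrium of the frozen system $(g/\sigma,B)$, so $P(Y;a^\circ,B)=\omega\gamma(\sigma/g-1/a^\circ)$. Also $P(Y;a^\circ,B)=-B(Y-y^\circ)(Y-y')$, where $y'<0$ because $a^\circ>\gamma$. Thus
$$f(Y,r)=\frac{ga^\circ B}{\sigma\omega\gamma}(Y-y')(Y-y^\circ)^2\ge c(Y-y^\circ)^2.$$

Let $V=\Phi+\int_0^{v_S}(a(u)-a^\circ)\,du$. The integral is bounded below as a function of $v_S$, because $a^\circ\in[\alpha\beta,\beta]$ and $a(\cdot)$ has exponential tails. By (13), its time derivative is at most $-(y-y^\circ)(a-a^\circ)$. The trajectory eventually stays in a compact subset of the domain of $\Phi$. Hence $V$ is bounded below, and (14) gives
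$$\dot V\le-c\big[(Y-y^\circ)^2+(y-Y)^2\big]+O(e^{-\lambda t}).$$
By Barbalat's lemma, $y$ and $Y$ tend to $y^\circ$, so $(s,y,r)$ converges. Since $\ddot y$ is bounded, $\dot y\to0$. Hence $a$ converges too.

**Case 2: $a=A+O(e^{-\lambda t})$ and $A>\gamma$.** Write $\theta=\theta_R$ and $v=v_R$. If $|v|\to\infty$, then both rates converge and (F) completes the proof. This covers $\theta\ge1$, since then $\dot v\ge s+r$.

Let $\theta<1$, and put $s^*=s_A(\theta)$ and $\mu=\omega+A\theta$. Suppose first that $As^*\ge\gamma$. Integrate $\dot y/y=As+br-\gamma+O(e^{-\lambda t})$ from a late time, and use (10) with $a_1$ slightly larger than $A$. Since $br$ is bounded away from zero, we obtain
$$0\ge\log y(t)\ge ct+A|s_{a_1}'(\theta)|\,v(t)-C.$$
Thus $v\to-\infty$, and we are done.

We may therefore assume $As^*<\gamma$. As $As^*=\omega(A+\omega-\mu)/\mu$, this says
$$\frac\mu{A+\omega}>\frac\omega{\gamma+\omega}=\frac\ell{A+\ell},\qquad\text{where }\ell=\frac{A\omega}\gamma.\tag{15}$$
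By (3), $\ell\le A$. By (6), $b\le A+\ell$.

Put $x=s-s^*$ and $\xi=A^{-1}\log\frac{As+\omega}{As^*+\omega}$. Then $x=X(\xi)$ for a smooth function $X$ with $X(0)=0$ and $X'>0$. Let $H(v)=G(\theta;A,b(v))$. Up to errors $O(e^{-\lambda t})$,
$$\frac{\dot y}y=H(v)+(A-b)x-b(y-\theta),\qquad \dot\xi=-(y-\theta)-\frac{\mu x}{As+\omega},$$
and $\dot v=-(y-\theta)$. Define
$$q(v)=\max\{\ell,A-b(v)\},\qquad W(\xi,v)=\int_{v-\xi}^vq(u)X(\xi-v+u)\,du.$$
The function $W$ is $C^1$, and it and its derivatives are bounded along the trajectory. Moreover,
$$W_\xi+W_v=q(v)x,\qquad xW_\xi=x\int_{v-\xi}^vq(u)X'(\xi-v+u)\,du\ge\ell x^2.$$
For $V=y-\theta\log y+W+\int_0^vH$, it follows that
$$\dot V\le-b(y-\theta)^2-2p\,x(y-\theta)-\frac{\mu\ell}{A+\omega}x^2+O(e^{-\lambda t}),\tag{16}$$
where $2p=q+b-A=\max\{\ell+b-A,0\}$.

We have $0\le p\le\ell$. If $p>0$, then $b=A-\ell+2p$ and
$$b\ell-p(A+\ell)=(A-\ell)(\ell-p)\ge0.$$
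In all cases, therefore, $p^2\le p\ell\le b\ell^2/(A+\ell)$. By (15) and $b\ge\alpha\hat\beta$, the quadratic form in (16) is uniformly negative definite.

Thus $V$ has a limit in $[-\infty,\infty)$. If the limit is $-\infty$, then $|v|\to\infty$, which was treated above. If it is finite, Barbalat's lemma gives $y\to\theta$, $s\to s^*$ and $\dot y\to0$. Since $r$ is bounded away from zero, $b$ converges as well. ∎

### A.3 Proof of Theorem 1

Statement 2 implies (6) for every $\alpha$, so Theorem 2 applies. If statement 2 fails and $\hat\beta<\beta$, choose parameters satisfying (7) and apply Theorem 3(3).

Suppose finally that $\hat\beta>(1+\omega/\gamma)\beta$. Take $\alpha$ slightly larger than $(\gamma+\omega)/\hat\beta$. Then $B>\gamma+\omega$, $\alpha\beta<\gamma$, and
$$\max_yP(y;\alpha\beta,B)=\omega\Big(1-\frac\gamma{\alpha\beta}\Big)+\frac{(B-\gamma-\omega)^2}{4B}<0.$$
Hence no Nash equilibrium has $y>\theta_S$. Choose $c_P/L$ so that $\theta_S<(B-\gamma-\omega)/(2B)$. Then $P(y;\beta,b)>0$ for $0<y\le\theta_S$ and $b\ge B$. There is thus exactly one endemic Nash equilibrium. It has $y=\theta_S$, $z_R=0$ and $P_y>0$.

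By Lemma 1, its frozen Jacobian has a positive eigenvalue. The coupled Jacobian retains an eigenvalue with positive real part when $\epsilon_S$ is large. Every trajectory converging to this equilibrium eventually lies in its local center-stable manifold, which has positive codimension (Shub, 1987). The initial conditions of such trajectories form a null set. By Section A.1, an interior trajectory has no other possible limit. ∎

## Appendix B: Proofs Omitted from Section 4

### B.1 Proof of Theorem 3

Under best responses, $P>0$ for $y<\theta_S$ and $P<0$ for $\theta_S<y\le\theta_R$. For $y>\theta_R$, both rates are below $\gamma$. So an endemic Nash equilibrium must have $y=\theta_S$ and $b=\hat\beta$. Since $\theta_S$ lies to the left of the vertex of $P$,
$$P(\theta_S;\alpha\beta,\hat\beta)<0<P(\theta_S;\gamma,\hat\beta).$$
Hence there is exactly one such equilibrium. Its infection rate $a^*$ lies in $(\alpha\beta,\gamma)$, and it is a saddle of its frozen system.

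Fix $\bar\epsilon$. The constants and error terms in Steps 1–3 are uniform over trajectories and over $\epsilon_S,\epsilon_R\le\bar\epsilon$, because the exponential tails of $a(\cdot)$ and $b(\cdot)$ are uniform. Put $\Delta=\theta_R-\theta_S$, and shift time so that
$$v_R(t)-v_S(t)=\Delta\, t.$$

**Step 1: A region of high prevalence.** Fix $y_Q\in(y_-,y_+)$, and take $N_Q$ slightly below $1-s_{\alpha\beta}(y_Q)$. At $(y_Q,N_Q)$, the frozen system $(\alpha\beta,\hat\beta)$ has $\dot y>0$ and $\dot N>0$. The same holds for $(\alpha\beta,b_0)$ with $b_0$ slightly below $\hat\beta$. By cooperativity,
$$Q=\{y\ge y_Q,\ N\ge N_Q\}$$
is forward invariant while $b\ge b_0$, whatever the values of $a\ge\alpha\beta$. Choose $M_0>0$ so that $v_R\ge M_0$ implies $b\ge b_0$. For each $a\in[\alpha\beta,\beta]$, the equilibrium given by the larger root of $P(\cdot\,;a,\hat\beta)$ lies in $Q^\circ=\{y>y_Q,\ N>N_Q\}$.

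Take $a_0=(\beta+\gamma)/2$ and $\delta<\theta_S$ in Lemma 2. The endemic equilibrium of the frozen system $(\beta,\hat\beta)$ attracts $\{y\ge\delta\}$ uniformly. The equilibrium of $(\alpha\beta,\hat\beta)$ at level $y_+$ attracts $Q$ uniformly. By Gronwall's inequality, a solution starting in the respective set is as close as desired to that equilibrium after a fixed long time, provided its rates are close enough to the frozen ones during that time.

Call $t$ an *onset* if $v_S(t)=0$ and the state lies in $Q$. For sufficiently large $M$, we claim:

> **(E)** If $v_S(t)\ge M$ at a time $t\ge M$, then an onset occurs after $t$.

If $y(t)<\delta$, then $v_S$ increases until $y$ reaches $\delta$, which takes finite time by Lemma 2. Once $y\ge\delta$, uniform attraction brings the state into $Q$ within a fixed time. During this time the rates stay near $(\beta,\hat\beta)$, since $|\dot v_i|\le1$. The state then remains in $Q$ while $v_S\ge0$, because $v_R\ge\Delta M\ge M_0$. In $Q$ we have $\dot v_S\le\theta_S-y_Q<0$, which proves (E).

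**Step 2: Collapse.** Choose $a_1\in(\alpha\beta,\gamma)$ with $P(\theta_R;a_1,\hat\beta)<0$. Then $G=G(\cdot\,;a_1,\hat\beta)$ satisfies $G<0<G'$ at both $\theta_S$ and $\theta_R$. Choose $M_1>0$ so that $a(-M_1)\le a_1$ and $b(-M_1)\le a_1$.

Consider an interval starting at $t'$ on which $v_S\le-M_1$. Whenever also $v_R\le-M_1$, we have $\dot y\le-(\gamma-a_1)y$. The integral of $y$ over any such subinterval is at most $1/(\gamma-a_1)$. Hence
$$v_R(t)\ge\min\{v_R(t'),-M_1\}-\frac1{\gamma-a_1}.$$
So $\int_{t'}^t(y-\theta_R)=v_R(t')-v_R(t)$ is bounded above. Inequality (11) at $\theta_R$ gives
$$y(t)\le Ce^{-\lambda(t-t')}\tag{17}$$
throughout the interval, where $C$ depends only on an upper bound for $v_R(t')$.

**Step 3: From one onset to the next.** Let $t_0$ be a large onset time. Error terms refer to $t_0\to\infty$.

*Phase 1.* Let $t_1$ be the first later time with $v_R=M_0$. On $[t_0,t_1]$ the state lies in $Q$, and both $v_i$ decrease at a rate between $y_Q-\theta_R$ and $1$. Thus $t_1-t_0$ is of order $t_0$, and
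$$v_S(t)\le-c(t-t_0),\qquad v_R(t)\ge c(t_1-t).$$
By Step 1, $y(t)\to y_+$ uniformly as the distance from $t$ to both endpoints grows. Integrating $\dot v_R$ gives $\Delta t_0=(y_+-\theta_R)(t_1-t_0)+o(t_0)$. Hence $t_1=(\rho+o(1))t_0$.

*Phase 2.* Let $t_2$ be the first time after $t_1$ with $v_S=-M_1$. Up to $t_2$, (17) holds with $t'=t_1$, so
$$v_S(t)=\theta_St-\theta_Rt_1+O(1).\tag{18}$$
Therefore $t_2$ is finite, and $t_2=(\beta/\hat\beta)t_1+O(1)$. In particular $y(t_2)=o(1)$.

*Phase 3.* Let $t_3$ be the first time after $t_2$ with $y=\delta$. Until then $\dot v_S\ge\theta_S-\delta$, so $a\ge a_0$ from time $t_2+O(1)$ onward. By Lemma 2, $t_3$ is finite and $y(t)\le Ce^{-\lambda(t_3-t)}$ on that part of the interval. Consequently $\int_{t_1}^{t_3}y=O(1)$, and (18) holds on all of $[t_1,t_3]$.

Since $\dot r\le\gamma y-\omega r$, also $\int_{t_1}^{t_3}r=O(1)$. By (18) and the exponential tails,
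$$\int_{t_1}^{t_2}(a-\alpha\beta)+\int_{t_2}^{t_3}(\beta-a)=O(1).$$
Integrate $\dot y/y=a-\gamma-ay+(b-a)r$, using $y(t_1)\ge y_Q$ and $y(t_3)=\delta$. This gives
$$(\beta-\gamma)(t_3-t_2)=(\gamma-\alpha\beta)(t_2-t_1)+O(1),$$
that is, $t_3=\chi t_1+O(1)$.

*Phase 4.* By (18), $v_S(t_3)=(\chi\theta_S-\theta_R)t_1+O(1)$, which is large. The proof of (E) shows that the state enters $Q$ in bounded time and stays there until an onset $t_4$. As in Phase 1, $t_4-t_3$ is of order $t_0$, and $y\to y_U$ away from the endpoints. Hence
$$(y_U-\theta_S)(t_4-t_3)=(\chi\theta_S-\theta_R)t_1+o(t_0),$$
which gives $t_4=(\Lambda+o(1))t_0$.

Since $\Lambda>1$, we may enlarge $M$ so that every onset after time $M$ starts an infinite sequence of onsets $T_k$ with $T_{k+1}/T_k\to\Lambda$. The four phases give (8).

By (4), $\bar y(T_k)\to\theta_S$. By (8) and bounded convergence, $\bar y(\tau T_k)$ converges uniformly on $[1,\Lambda]$. The limit is monotone between the points $\tau=1,\rho,\chi\rho,\Lambda$, where it takes the values $\theta_S,\theta_R,\theta_R/\chi,\theta_S$. This proves (9). The time shift affects none of these limits. We have shown that
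$$\text{a trajectory is cycling if, at some time, }v_S>M\text{ and }v_R-v_S>\Delta M.\tag{19}$$

**Step 4: Statements 1 and 2.** If $v_S$ is unbounded above, (19) applies. Suppose that $v_S$ is unbounded below. It cannot remain below $-M_1$ forever, since (17) would give $v_S\to+\infty$. So for arbitrarily large $D$ there is an interval $[t',t'']$ on which $v_S\le-M_1$, with $v_S(t')=-D$ and $v_S(t'')=-M_1$. Inequality (11) at $\theta_S$ gives
$$\log y(t'')\le C-G'(\theta_S)(D-M_1).$$
As $\dot y\le\beta y$, the prevalence then stays below $\theta_S/2$ for a time that tends to infinity with $D$. Hence $v_S$ is also unbounded above.

Thus a trajectory that never satisfies the condition in (19) has bounded $v_S$, and then $\bar y\to\theta_S$ by (4). The condition in (19) therefore characterizes cycling. It is an open condition, which proves statement 1.

Under the hypotheses of statement 2, the initial values of $v_S,v_R$ are uniformly bounded. If $y_0$ is small, then $y<\theta_S/2$ for long enough that (19) applies.

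**Step 5: Statement 3.** Put $u=\log(z_S/(1-z_S))$ and $\kappa=\kappa_S$, so that $\dot u=\kappa(\theta_S-y)$. A non-cycling interior trajectory has bounded $u$ and $z_R\to1$. Its limit set is a nonempty compact invariant set of the $(y,N,u)$ system with $b=\hat\beta$. We show that, for small $\kappa$, the Nash equilibrium is the only such set.

Let $K_k$ be such sets for a sequence $\kappa_k\to0$. Each avoids $Q$, since entering $Q$ forces $u\to-\infty$. On bounded time intervals, solutions in $K_k$ converge along subsequences to frozen solutions. Every frozen solution with $b=\hat\beta$ converges to an equilibrium, by Lemma 1(3) if $a\le\hat\beta$ and by Section A.1 otherwise. We claim that $K_k$ shrinks to the Nash equilibrium.

(a) Start at a point of $K_k$ maximizing $u$. Then $\int_0^t(y-\theta_S)\ge0$ for all $t\ge0$. A limiting frozen solution inherits this inequality and avoids $Q^\circ$. It therefore converges to the smaller root of $P(\cdot\,;a,\hat\beta)$, and that root is at least $\theta_S$. Hence $P(\theta_S;a,\hat\beta)\le0$, and so $\limsup_k\max_{K_k}a\le a^*$.

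(b) Fix $a_2\in(a^*,\gamma)$. In the frozen system $(a_2,\hat\beta)$, the infection-free equilibrium is asymptotically stable and attracts the edge $y=0$. Its basin thus contains $\{y\le y_{\min}\}$ for some $y_{\min}>0$. For large $k$, comparison shows that a point of $K_k$ in this set would have $y\to0$, and hence $u\to\infty$. So $y\ge y_{\min}$ on $K_k$.

(c) Start at a point minimizing $u$. A limiting frozen solution now converges to a root in $[y_{\min},\theta_S]$. Since $P$ is increasing on this interval, $P(\theta_S;a,\hat\beta)\ge0$. Thus $\liminf_k\min_{K_k}a\ge a^*$.

(d) Every limit point of the sets $K_k$ now lies on a complete solution of the frozen system $(a^*,\hat\beta)$ in $\{y\ge y_{\min}\}\setminus Q^\circ$. By Lemma 1(2), it is the saddle. This proves the claim.

Let $u^*$ be the Nash value of $u$, and put $w=u-u^*$. For small $w$, the frozen saddle $E(u)$ depends smoothly on $u$. Its prevalence has strictly negative derivative in $u$, because $P_a,P_y>0$. Express $(y,N)-E(u)$ in coordinates $x=(x_1,x_2)$ along the unstable and stable eigenvectors at $E(u^*)$. In a neighborhood independent of $\kappa$,
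$$\frac d{dt}\big(x_1^2-x_2^2+w^2\big)\ge c|x|^2+c\kappa w^2-C\kappa|x|\big(|x|+|w|\big).$$
For small $\kappa$, the right side is positive definite. A complete solution in a compact subset of this neighborhood therefore tends to the equilibrium in both time directions. The nondecreasing quantity $x_1^2-x_2^2+w^2$ is then constant, and so is the solution. Hence $K_k$ equals the Nash equilibrium for large $k$.

For large $\epsilon_S$, every non-cycling interior trajectory thus converges to the Nash equilibrium. That equilibrium is a frozen saddle, so the argument in Section A.3 shows that the initial conditions of these trajectories form a null set. ∎

### B.2 Proof of Proposition 1

For $y>\theta_R$, we have $\dot y\le-(\gamma-\alpha\beta)y$. For $y<\theta_S$, we have $\dot y/y\ge\hat\beta(1-\theta_S)-\gamma$. This is positive, because the equilibrium equation at $y_+$ gives $\hat\beta(1-y_+)>\gamma$. Hence eventually $\theta_S\le y\le\theta_R$, and we consider only such times.

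Define $r_c$ by $\alpha\beta(1-\theta_S-r_c)+\hat\beta r_c=\gamma$. Then $r^*<r_c<1-\theta_S$, where $r^*$ is the Nash value of $r$.

Suppose that $y=\theta_S$ and $r<r_c$ at some time. Since $\dot y<0$ on $\{y>\theta_S,\ r<r_c\}$, the solution stays on $y=\theta_S$ while $r<r_c$. There $\dot r=\gamma\theta_S-(\omega+\hat\beta\theta_S)r$. So $r$ tends monotonically to $r^*$ and never reaches $r_c$, which gives the claimed convergence.

Otherwise $r\ge r_c$ whenever $y=\theta_S$. At almost every such time $\dot y=0$, which forces $a=\alpha\beta$. Then $a=\alpha\beta$ almost everywhere. Since $y\le\theta_R$, inequality (11) at $\theta_R$ gives $y\to0$, contradicting $y\ge\theta_S$. ∎
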